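\documentclass[11pt,reqno]{amsart}
\usepackage[a4paper,hmargin=2.2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\setlist[enumerate,1]{label=\arabic*)}
\numberwithin{equation}{section}
\newtheorem{teor}{Theorem}[section]
\newtheorem{prop}[teor]{Proposition}
\newtheorem{lem}[teor]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Pl}{\widehat{\mathbb P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal S}
\newcommand{\cR}{\mathcal R}
\newcommand{\cG}{\mathcal G}
\newcommand{\Gb}{\mathsf G}
\DeclareMathOperator{\TAP}{TAP}
\DeclareMathOperator{\On}{On}
\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title[TAP variational principle for mixed spherical models]{The TAP variational principle and its phase diagram for mixed spherical spin glasses}
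\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Belius and Schmidt proposed that the partition function of a spherical spin glass equals, to exponential order, a sum over ``relevant'' Thouless--Anderson--Palmer (TAP) solutions. They evaluated this sum for pure $p$-spin models. We treat all non-linear mixtures whose covariance series has radius of convergence larger than two, at all temperatures, with or without a random external field.

The sum never exceeds the partition function to exponential order. Equality holds if one sums over separated approximate solutions. It holds for the exact local maxima if Plefka's condition is strict at an explicit radius, and it can fail otherwise. Under the same strictness assumption we find the radius, energy and entropy of the dominant solutions in terms of the Parisi measure. In contrast to pure models, the entropy can be positive in the low temperature phase.
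\end{abstract}

\maketitle

\section{Introduction}

The Thouless--Anderson--Palmer (TAP) approach \cite{TAP77} describes a mean field spin glass through the critical points of a random function of the magnetization. A long-standing rule in physics says that the Boltzmann weights of suitable critical points add up to the partition function \cite{DY83,Mon95}. Belius and Schmidt \cite{BS22} gave this rule a precise form for spherical models, and solved the resulting variational problem for the pure $p$-spin Hamiltonian. In this article we study the rule, and the location of its maximizer, for mixed Hamiltonians.

Write $S_{N-1}$ and $B_N$ for the unit sphere and the closed unit ball of $\R^N$. We assume throughout that
\begin{equation}\label{eq:xi}
\xi(x)=\sum_{p\ge1}a_px^p,\quad a_p\ge0,\quad\text{is not linear and has radius of convergence larger than }2 .
\end{equation}
The term $a_1x$ corresponds to a random external field. Let $H_N$ be the centered Gaussian field on $B_N$ with covariance $N\xi(x\cdot y)$, and fix $\beta>0$. With $d\sigma$ the uniform probability measure, the free energy
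\[
f_N=\frac1N\log\int_{S_{N-1}}e^{\beta H_N(\sigma)}d\sigma
\]
converges in probability to a number $f$ given by the Parisi formula (Theorem \ref{thm:parisi}). We denote the Parisi measure by $\mu_P$ and the largest point of its support by $q_P<1$. For $|m|<1$ the TAP energy is
\begin{align*}
H_{\TAP}(m)&=\beta H_N(m)+\tfrac N2\log(1-|m|^2)+N\On(|m|^2),\\
\On(q)&=\tfrac{\beta^2}2\big(\xi(1)-\xi(q)-(1-q)\xi'(q)\big),
\end{align*}
and its critical points are the \emph{TAP solutions}. Put
\begin{equation}\label{eq:D}
\phi(q)=\beta^2\xi'(q)-\frac q{1-q},\qquad D_\beta=\{q\in[0,1):\phi(t)\le\phi(q)\text{ for all }t\in(q,1)\}.
\end{equation}
The substitution $t=q+r(1-q)$ shows that $D_\beta$ is the set of admissible squared radii of \cite{BS22}. Let $\cS$ be the set of TAP solutions with $|m|^2\in D_\beta$. The local maxima among them are the \emph{relevant} TAP solutions, and we denote their set by $\cR$. For any set $M$ let
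\[
W(M)=\frac1N\log\sum_{m\in M}e^{H_{\TAP}(m)},\qquad W(\emptyset)=-\infty .
\]
The \emph{TAP variational principle} is the statement
\begin{equation}\label{eq:conj}
W(\cR)\to f\quad\text{in probability.}
\end{equation}
If the complexity $I_{\TAP}(U)$ of relevant solutions of TAP energy $NU$ exists, then by Laplace's principle \eqref{eq:conj} reads $\sup_U\{U+I_{\TAP}(U)\}=f$. This is the form proposed in \cite{BS22}.

We also consider approximate solutions. A set is $\eps$-separated if its points are at mutual distance at least $\eps$. Define
\begin{align*}
\cS_\eps&=\{m:|m|^2\in D_\beta,\ |\nabla H_{\TAP}(m)|\le\eps^2N\},\\
W_\eps(A)&=\sup\{W(M):M\subset A\text{ is $\eps$-separated}\}.
\end{align*}
Our results involve the squared radius
\begin{equation}\label{eq:qstar}
q_*=\max\{q\in[0,1):\phi(q)=\phi(q_P)\}.
\end{equation}
Since $\phi(q)\to-\infty$ as $q\to1$, it lies in $D_\beta$ and satisfies $\phi'(q_*)\le0$, which is Plefka's condition. We call the model \emph{non-marginal} if this inequality is strict, that is, if
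\begin{equation}\label{eq:NM}
\beta^2\xi''(q_*)(1-q_*)^2<1 .
\end{equation}
We write ``w.h.p.'' for ``with probability tending to one as $N\to\infty$''.

\begin{teor}[TAP variational principle]\label{thm:main}
Assume \eqref{eq:xi}, and let $\beta>0$ and $\gamma>0$.
\begin{enumerate}
\item W.h.p.\ $W(\cR)\le W(\cS)\le f+\gamma$.
\item For every small enough $\eps>0$, w.h.p.\ $|W_\eps(\cS_\eps)-f|\le\gamma$.
\item If the model is non-marginal, then \eqref{eq:conj} holds.
\end{enumerate}
\end{teor}

No assumption is made on the number of levels of replica symmetry breaking. The next theorem says which solutions carry the sum. Let
\begin{equation}\label{eq:stars}
\begin{gathered}
V_*=\beta\Big(\xi(q_*)+(1-q_*)\xi'(q_*)-\int\xi\,d\mu_P\Big),\qquad
U_*=\beta V_*+\tfrac12\log(1-q_*)+\On(q_*),\\
\Sigma_*=\frac12\int_{q_P}^{q_*}\big(\phi(q_P)-\phi(t)\big)\,dt,
\end{gathered}
\end{equation}
and let $A_\eta=\{m:||m|^2-q_*|+|H_N(m)/N-V_*|\ge\eta\}$.

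\begin{teor}[The maximizer]\label{thm:max}
We have $\Sigma_*\ge0$ and $U_*+\Sigma_*=f$. Suppose that $q_*$ is the only point of $D_\beta$ where $\phi=\phi(q_P)$, as is the case for every non-marginal model. Then for each $\eta>0$ there is a $c>0$ such that for small enough $\eps$, w.h.p.
\begin{equation}\label{eq:loc}
W(\cS\cap A_\eta)\le f-c\qquad\text{and}\qquad W_\eps(\cS_\eps\cap A_\eta)\le f-c .
\end{equation}
If the model is non-marginal, there is a constant $C$ such that for all small $\eta>0$, w.h.p.
\begin{equation}\label{eq:count}
\Big|\frac1N\log|\cR\setminus A_\eta|-\Sigma_*\Big|\le C\eta .
\end{equation}
\end{teor}

Thus in a non-marginal model the dominant relevant solutions have squared radius $q_*$, Hamiltonian energy $NV_*$, TAP energy $NU_*$ and quenched entropy $\Sigma_*$. Without external field the high temperature phases can be made fully explicit. Define $\beta_d\le\beta_s$ by
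\[
\beta_d^2=\inf_{0<t<1}\frac{t}{(1-t)\xi'(t)},\qquad \beta_s^2=\inf_{0<t<1}\frac{-t-\log(1-t)}{\xi(t)} .
\]

\begin{teor}[Phase diagram]\label{thm:phase}
Assume \eqref{eq:xi} and $a_1=0$.
\begin{enumerate}
\item If $\beta<\beta_d$, the model is non-marginal, $q_*=V_*=\Sigma_*=0$ and $U_*=f=\beta^2\xi(1)/2$.
\item If $\beta_d<\beta<\beta_s$, then $0\notin D_\beta$ and $f=\beta^2\xi(1)/2$. The number $q_*>0$ is the largest root of $\beta^2\xi'(q)(1-q)=q$, and
\[
\Sigma_*=-\tfrac12\big(\beta^2\xi(q_*)+q_*+\log(1-q_*)\big)>0 .
\]
The model is non-marginal for all but finitely many $\beta$ in this interval.
\item If $\beta>\beta_s$, then $f<\beta^2\xi(1)/2$ and $q_*\ge q_P>0$.
\end{enumerate}
\end{teor}

For $\xi(x)=x^p$, parts 1) and 2) give the formulas of \cite[Theorems 1.3 and 1.4]{BS22}. In that case the dominant solutions have zero entropy for all $\beta>\beta_s$ \cite[Theorem 1.5]{BS22}. Mixtures can have one more phase.

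\begin{teor}[Positive entropy at low temperature]\label{thm:new}
Let $\xi(x)=x^3+x^p$ and $\beta=2$. If $p$ is large enough, then $\beta>\beta_s$, the model is non-marginal, and $\Sigma_*>0$.
\end{teor}

Table \ref{tab:phase} collects these statements.

\begin{table}[ht]
\centering\def\arraystretch{1.3}
\begin{tabular}{|l|c|c|c|}
\hline
Phase & $f$ & $q_*$ & $\Sigma_*$\\ \hline\hline
$\beta<\beta_d$ & $=\beta^2\xi(1)/2$ & $q_*=q_P=0$ & $0$\\ \hline
$\beta_d<\beta<\beta_s$ & $=\beta^2\xi(1)/2$ & $q_*>q_P=0$ & $>0$\\ \hline
$\beta>\beta_s$ and $q_*=q_P$ & $<\beta^2\xi(1)/2$ & $q_*=q_P>0$ & $0$\\ \hline
$\beta>\beta_s$, as in Theorem \ref{thm:new} & $<\beta^2\xi(1)/2$ & $q_*>q_P>0$ & $>0$\\ \hline
\end{tabular}
\medskip
\caption{Phases of the TAP variational principle without external field.}\label{tab:phase}
\end{table}

\subsection{The non-marginality condition}
Some hypothesis like \eqref{eq:NM} is needed in Theorem \ref{thm:main} 3), because \eqref{eq:conj} is false in general.

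\begin{prop}\label{prop:counter}
If $\xi(x)=x^2$ and $\beta>1/\sqrt2$, then $\liminf_{N\to\infty}\PP(\cS=\emptyset)>0$.
\end{prop}

Theorem \ref{thm:main} 2) is a version of \eqref{eq:conj} which is valid also for marginal models.

\subsection{Relation to earlier work}
The analysis of \cite{BS22} uses the homogeneity of the pure Hamiltonian and its known complexity \cite{ABC13,Sub17}. It obtains \eqref{eq:conj} for $\xi(x)=x^p$, $p\ge3$, by comparing the outcome with the free energy computed in \cite{Sub23}. It leaves a direct argument, and the case of mixtures, open. We use no formula for the complexity. Our upper bound compares the TAP sum directly with $e^{Nf_N}$. Our lower bound starts from one point supplied by the Parisi formula, so it is not a new proof of that formula. We do not determine $I_{\TAP}$ away from the maximizer, nor the analogue of the complexity threshold $\beta_c$ of \cite{BS22}.

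For general mixtures, Subag \cite{Sub18} expressed $f$ as the \emph{maximum} of a generalized TAP energy. Huang and Sellke \cite{HS23} constructed trees of points that attain it, and Belius \cite{Bel22} bounded $f$ above by the maximum of $H_{\TAP}/N$. Variational formulas for $2$-spin models are proved in \cite{BK19,BBF26}. These results concern maxima and contain no entropy term. Slices around critical points are added up in \cite{BJ24} for pure models, and in \cite{BSZ20} for nearly pure models at very low temperature. For Ising spins, \cite{Bou26,Pei26} relate TAP states to upper large deviations of the free energy. The formulas in Theorem \ref{thm:phase} 2) are predictions from physics \cite{Mon95,BFP97}. Dynamical transitions of mixtures inside the spin glass phase have also been studied with replicas, see e.g.\ \cite{CL07}.

Several of our tools are borrowed. Lemma \ref{lem:FP} is an estimate of \cite{HS23}, see also \cite{EMS23}. The iteration in Section \ref{sec:iter}, and its analysis by conditioning, follow Bolthausen \cite{Bol14}; a related iteration for planted spherical models is used in \cite{HMP24}. Section \ref{sec:slices} is an isoperimetric version of the uniform concentration idea of \cite{Sub18}. Resampling a small part of the disorder, to pass between approximate and exact critical points, appears in \cite{HS23b}. The combination of a second moment bound with concentration in Section \ref{sec:lower} goes back to Frieze \cite{Fri90}.

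\subsection{Further results and structure of the paper}
Theorem \ref{thm:slice} and the bound \eqref{eq:recon} may be of separate interest. They show that an approximate TAP solution with squared radius in $D_\beta$ can be recovered from a single configuration in a suitable part of its slice.

Section \ref{sec:heur} explains the idea and records the properties of $D_\beta$ that we need. Section \ref{sec:prel} contains preliminaries. Section \ref{sec:iter} analyses the iteration in one slice, and Section \ref{sec:slices} extends the result to all slices at once. The upper and lower bounds are proved in Sections \ref{sec:upper} and \ref{sec:lower}. The results stated above are deduced in Section \ref{sec:sol}.

From now on we use the notation
\begin{equation}\label{eq:not}
\nu=\beta^2\xi,\qquad h=\frac{\beta H_N}N,\qquad F=\frac{H_{\TAP}}N,\qquad \lambda(q)=\frac1{1-q}+(1-q)\nu''(q),
\end{equation}
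so that $\nabla F(m)=\nabla h(m)-\lambda(|m|^2)m$. A centered Gaussian field \emph{has mixture} $\nu$ if its covariance is $\nu(x\cdot y)/N$. Positive constants $c,C$ do not depend on $N$ and may change from line to line. We always take $N$ large, and $o_\alpha(1)$ denotes a quantity independent of $N$ that tends to zero with $\alpha$. The map $\Pi$ is the nearest point projection onto the unit ball.

\section{Heuristic: why TAP solutions can be added up}\label{sec:heur}

The two paragraphs below only serve as motivation. The slice of a TAP solution $m$ consists of the $\sigma\in S_{N-1}$ with $\sigma-m$ nearly orthogonal to $m$. For $|m|^2\in D_\beta$ it should contribute $e^{H_{\TAP}(m)}$ to the partition function \cite[Section 2]{BS22}. Slices of different solutions intersect, so it is not clear that these contributions can be added.

Take a typical configuration $\sigma$ of the slice, and iterate the TAP equations starting from $\sigma$. The iterates turn out to stay in the hyperplane through $m$ orthogonal to $m$, exactly because $m$ solves the TAP equations. Their squared norms decrease to the largest $t$ with $\phi(t)=\phi(|m|^2)$. If the inequality in \eqref{eq:D} is strict, then $t=|m|^2$ and the iterates converge to $m$. Hence $\sigma$ determines $m$, and nothing is counted twice. If instead we start in a slice that carries the whole free energy, the iterates stop at squared radius $q_*$, where they produce $e^{N\Sigma_*}$ approximate solutions.

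\subsection{Slices and the set \texorpdfstring{$D_\beta$}{D}}
To handle equality in \eqref{eq:D} we shrink the sphere slightly and adjust the temperature. For $0\le q<Q\le1$ let
\begin{equation}\label{eq:zeta}
\ell=\sqrt{Q-q},\qquad\theta=\frac{1-q}{Q-q},\qquad \zeta_{q,Q}(r)=\theta^2\big(\nu(q+\ell^2r)-\nu(q)-\nu'(q)\ell^2r\big).
\end{equation}

\begin{lem}\label{lem:D}
\begin{enumerate}
\item We have $\zeta_{q,1}(1)=2\On(q)$. With $t=q+(1-q)r$,
\[
\zeta_{q,1}'(r)-\frac r{1-r}=(1-q)\big(\phi(t)-\phi(q)\big).
\]
\item If $q\in D_\beta$ and $Q<1$, then $\zeta_{q,Q}'(r)<r/(1-r)$ for all $r\in(0,1)$.
\item Assume \eqref{eq:NM}. Then $q_*$ is the only point of $D_\beta$ where $\phi=\phi(q_P)$. Moreover, for all $q\ge0$ in a neighbourhood of $q_*$ we have $\phi(t)<\phi(q)$ for all $t\in(q,1)$. The last property persists under $C^2$-small changes of $\nu$.
\end{enumerate}
\end{lem}

\begin{proof}
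Part 1) is a direct computation. For 2) let $t=q+\ell^2r$. By \eqref{eq:D}, $\nu'(t)-\nu'(q)\le\frac{t-q}{(1-t)(1-q)}$. Since $\theta\ell^2=1-q$, this gives $\zeta_{q,Q}'(r)\le(1-q)r/(1-t)$. Finally $1-t>(1-q)(1-r)$.

For 3), note that $\phi'<0$ near $q_*$ and $\phi<\phi(q_*)$ on $(q_*,1)$. Together with $\phi(1-)=-\infty$ this gives the last two claims. If $q<q_*$ and $\phi(q)=\phi(q_*)$, then $\phi$ exceeds $\phi(q)$ just to the left of $q_*$, so $q\notin D_\beta$.
\end{proof}

\section{Preliminaries}\label{sec:prel}

\subsection{The Hamiltonian and its derivatives}
We realize $h$ as
\begin{equation}\label{eq:J}
h(x)=\frac{\beta}{\sqrt N}\sum_{p}\sqrt{a_p}\,\langle J_p,x^{\otimes p}\rangle,
\end{equation}
where the tensors $J_p$ have independent standard Gaussian entries. If $e$ is a unit vector and $u,u'\perp e$, then
\begin{equation}\label{eq:deg}
N\,\E[h(se+u)h(s'e+u')]=\sum_{j\ge0}\frac{\nu^{(j)}(ss')}{j!}(u\cdot u')^j .
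\end{equation}
So the parts of $h(se+u)$ of different degrees in $u$ are independent, and the $j$-th term gives the covariance of the part of degree $j$.

\begin{lem}\label{lem:reg}
\begin{enumerate}
\item With probability at least $1-e^{-cN}$, the derivatives of $h$ of orders $0$ to $3$ have operator norm at most $C$ on $B_N$.
\item The L\'evy distance between the spectral distribution of $\nabla^2h(x)$ and the semicircle law of variance $\nu''(|x|^2)$ tends to zero in probability, uniformly in $x\in B_N$.
\item For each $a>0$ there is a $d$ such that w.h.p., for all $x\in B_N$, at most $d$ eigenvalues of $\nabla^2h(x)$ exceed $2\nu''(|x|^2)^{1/2}+a$.
\end{enumerate}
\end{lem}

\begin{proof}
Part 1) is \cite[Proposition 2.12]{HS23}. The rest is the net argument of \cite{Sub21}. For fixed $x$, the compression of $\nabla^2h(x)$ to a hyperplane orthogonal to $x$ is a multiple of a GOE matrix, by \eqref{eq:deg}. Its spectral distribution deviates from the semicircle law by a fixed amount with probability at most $e^{-cN^2}$ \cite{AGZ10}. The average of its top $d$ eigenvalues is a $C(dN)^{-1/2}$-Lipschitz function of standard Gaussians. It therefore exceeds the spectral edge by $a/2$ with probability at most $e^{-ca^2dN}$. A union bound over a net, part 1) and eigenvalue interlacing give 2) and 3).
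\end{proof}

We work on the event in 1) without further mention. Fix $\bar q\in(q_*,1)$ such that $|\nabla F(m)|>1$ whenever $|m|^2\ge\bar q$. On a slightly larger ball than $\{|m|^2\le\bar q\}$, the derivatives of $F$ up to order three are bounded. We have $\lambda(q)\ge\max\{1,2\nu''(q)^{1/2}\}$, and $\nabla^2F$ differs from $\nabla^2h-\lambda I$ by a matrix of rank at most one. So 2) gives a constant $C$ such that for each fixed $s>0$, w.h.p.
\begin{equation}\label{eq:small}
\nabla^2F(m)\text{ has at most }CsN\text{ eigenvalues in }[-s,s],\quad\text{for all }|m|^2\le\bar q .
\end{equation}

We use the Kac--Rice formula in the following form \cite[Theorems 6.2, 6.4 and Proposition 6.5]{AW09}. Let $X$ be a smooth $\R^N$-valued Gaussian field on an open set $O\subset\R^N$, such that each $X(m)$ has a non-degenerate density $p_m$. Then for continuous $b\ge0$,
\begin{equation}\label{eq:KR}
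\E\,\big|\{m\in O:X(m)=0,\ |\det\nabla X(m)|\le b(m)\}\big|\le\int_Ob(m)\,p_m(0)\,dm .
\end{equation}

\subsection{Clusters of approximate solutions}

\begin{lem}\label{lem:cluster}
\begin{enumerate}
\item There is a $C$ such that for $0<\eps\le\delta\le1$ the following holds w.h.p. If $M$ is $\eps$-separated and $|\nabla F|\le\eps^2$ on $M$, then each ball of radius $\delta$ centered in $M$ contains at most $e^{C\delta N}$ points of $M$. Hence $M$ is a union of at most $e^{C\delta N}$ sets that are $\delta$-separated.
\item Assume \eqref{eq:NM}. There are $c_0,\delta_0>0$ and $d$ such that w.h.p.\ the following holds for every function $\tilde F$ within $c_0$ of $F$ in $C^3(\{|m|^2\le\bar q\})$. In the shell $||m|^2-q_*|\le\delta_0$, at most $d$ eigenvalues of $\nabla^2\tilde F(m)$ exceed $-c_0$. For subsets $M$ of this shell and $\delta=\delta_0$, part 1) holds for $\tilde F$ with a constant $C(\eps)$ in place of $e^{C\delta N}$.
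\end{enumerate}
\end{lem}

\begin{proof}
Let $\eps\le s\le\delta$, $m_0\in M$ and $A=\nabla^2F(m_0)$. By Taylor's formula $|A(m-m_0)|\le C_1s^2$ for $m\in M\cap B(m_0,s)$. Let $V$ be spanned by the eigenvectors of $A$ with eigenvalue in $[-8C_1s,8C_1s]$. Then $m-m_0$ lies within $s/8$ of $V$. A ball of radius $s$ in $V$ is covered by $17^{\dim V}$ balls of radius $s/8$. Hence $M\cap B(m_0,s)$ is covered by $17^{\dim V}$ balls of radius $s/2$ with centers in $M$.

Apply this with $s=\delta,\delta/2,\dots$ until the radius is below $\eps$, when each ball contains one point of $M$. By \eqref{eq:small} the dimensions add up to at most $C\delta N$. A greedy colouring gives the last claim of 1). In 2) the eigenvalue bound follows from Lemma \ref{lem:reg} 3), because $\lambda(q_*)>2\nu''(q_*)^{1/2}$. If $8C_1\delta_0<c_0$, then $\dim V\le d$ at every step.
\end{proof}

\subsection{The Parisi formula}
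For a probability measure $\mu$ supported in $[0,b]$ with $b<1$, let $\hat\mu(t)=\int_t^1\mu([0,s])\,ds$ and
\begin{equation}\label{eq:CS}
\mathcal P(\mu;\nu)=\frac12\Big(\nu(1)-\int\nu\,d\mu+\int_0^b\frac{dt}{\hat\mu(t)}+\log(1-b)\Big).
\end{equation}
For a positive function $\varphi$ let $\Psi_\varphi(t)=\nu(t)-\int_0^t\int_0^s\varphi(v)^{-2}\,dv\,ds$.

\begin{teor}[\cite{Tal06,Che13,CS17}; see also {\cite[Sections 1 and 2]{HS23}}]\label{thm:parisi}
\begin{enumerate}
\item The free energy $f_N$ converges in probability to $f=\min_\mu\mathcal P(\mu;\nu)$. The minimizer $\mu_P$ is unique. A measure $\mu$ equals $\mu_P$ if and only if it is supported on the maximizers of $\Psi_{\hat\mu}$ in $[0,1)$.
\item For $0<q\le1$, the maximum of $h$ on $\{|m|^2=q\}$ converges in probability to the infimum of
\[
E(q,\varphi)=\frac12\Big(\nu'(0)\varphi(0)+\int_0^q\big(\nu''(t)\varphi(t)+\varphi(t)^{-1}\big)dt\Big)
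\]
over positive, concave, non-increasing functions $\varphi$ on $[0,q]$. A function $\varphi$ attains it if $\Psi_\varphi'(q)=0$, and $\Psi_\varphi$ attains its maximum over $[0,q]$ both at $q$ and on the support of the measure with distribution function $-\varphi'$.
\end{enumerate}
\end{teor}

Write $\Psi=\Psi_{\hat\mu_P}$, and let $\hat q\ge q_P$ be its largest maximizer. Since $\Psi'(0)\ge0$, the derivative $\Psi'$ vanishes at every maximizer. On $[q_P,1)$ we have $\hat\mu_P(t)=1-t$, and therefore $\Psi'=\phi-\phi(q_P)$. It follows that
\begin{equation}\label{eq:hatq}
\phi(\hat q)=\phi(q_P),\qquad\hat q\le q_*,\qquad\Sigma_*=\tfrac12\big(\Psi(\hat q)-\Psi(q_*)\big)\ge0,
\end{equation}
and that $\Sigma_*=0$ if and only if $q_*=\hat q$.

\begin{lem}\label{lem:parent}
Let $\hat m$ maximize $h$ on $\{|m|^2=\hat q\}$. Then $F(\hat m)\to f$ and $|\nabla F(\hat m)|\to0$ in probability.
\end{lem}

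The first limit is known \cite{Sub18,HS23}.

\begin{proof}
If $\hat q=0$, then $\nu'(0)=\Psi'(0)=0$ and $f=\nu(1)/2$, and the claim is clear. Otherwise put $E(q)=E(q,\hat\mu_P)$. By Theorem \ref{thm:parisi} 2), the limit of $\max_{|m|^2=q}h$ is at most $E(q)$, with equality at $q=\hat q$. Integration by parts in \eqref{eq:CS} gives $f=E(\hat q)+\frac12\log(1-\hat q)+\On(\hat q)$, so $F(\hat m)\to f$.

The gradient of $h$ at $\hat m$ is radial. For small fixed $s$ of either sign,
\[
h(\sqrt{1+s}\,\hat m)-h(\hat m)\le E((1+s)\hat q)-E(\hat q)+o(1).
\]
As the Hessian is bounded, this forces $\hat m\cdot\nabla h(\hat m)\to2\hat qE'(\hat q)=\hat q\lambda(\hat q)$.
\end{proof}

Next we identify the typical energy and radial derivative of a configuration. Let
\[
e_*=\nu(1)-\int\nu\,d\mu_P,\qquad\phi_*=\int t\nu'(t)\,\mu_P(dt).
\]

\begin{lem}\label{lem:gibbs}
For $\eta>0$ let $T_\eta$ be the set of $\sigma\in S_{N-1}$ with
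\[
|h(\sigma)-e_*|+|\sigma\cdot\nabla h(\sigma)-\nu'(1)+\phi_*|\ge\eta/2 .
\]
There is a $c(\eta)>0$ such that w.h.p.\ $\int_{T_\eta}e^{Nh}d\sigma\le e^{N(f-c(\eta))}$. Moreover $f$, $e_*$ and $\phi_*$ are continuous in each coefficient $a_p$.
\end{lem}

\begin{proof}
The field $(1+s_1)h(\sigma)+s_2\,\sigma\cdot\nabla h(\sigma)$ has mixture $\nu_s(x)=\beta^2\sum_pa_p(1+s_1+ps_2)^2x^p$. Its limiting free energy is convex in $s$. It is at most the smooth function $\mathcal P(\mu_P;\nu_s)$, with equality at $s=0$. Hence it is differentiable at $0$, with gradient $(e_*,\nu'(1)-\phi_*)$. The exponential Chebyshev inequality gives the first claim.

When $a_p$ varies, these convex functions converge pointwise, by Lemma \ref{lem:reg} 1) applied to the pure $p$-spin field. So their gradients at $0$ converge too.
\end{proof}

\section{The TAP iteration started from a Gibbs sample}\label{sec:iter}

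In this section $g$ is a field in dimension $N-O(1)$ whose mixture $\zeta$ satisfies \eqref{eq:xi}, $\zeta'(0)=0$ and
\begin{equation}\label{eq:RS}
\zeta(r)+r+\log(1-r)<0\quad\text{for }0<r<1 .
\end{equation}
We also carry along a centered field $R$, jointly Gaussian with $g$. We assume that it has variance $O(1/N)$ and that $\E[R(y)g(y')]=\varrho(y\cdot y')/N$ for a smooth function $\varrho$.

Let $Z=\int e^{Ng(\sigma)}d\sigma$ and let $\Gb$ be the Gibbs measure of $g$. The \emph{planted law} $\Pl$ of $(g,R,\sigma)$ has density $e^{Ng(\sigma)}/\E Z$ with respect to $\PP\otimes d\sigma$. Under $\Pl$, the conditional law of $\sigma$ given the fields is $\Gb$. Given $\sigma$,
\[
g(y)=\tilde g(y)+\zeta(\sigma\cdot y),\qquad R(y)=\tilde R(y)+\varrho(\sigma\cdot y),
\]
where $(\tilde g,\tilde R)$ has the original law. In particular parts 1) and 2) of Lemma \ref{lem:reg} hold for $g$ under $\Pl$.

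\begin{lem}[cf.\ {\cite[Section 3.1]{HS23}}]\label{lem:FP}
For each $\gamma>0$ there is a $c>0$ such that, with $\Pl$-probability at least $1-e^{-cN}$,
\[
e^{-\gamma N}\le Z/\E Z\le e^{\gamma N}\qquad\text{and}\qquad\Gb(\sigma':|\sigma'\cdot\sigma|\ge\gamma)\le e^{-cN}.
\]
\end{lem}

\begin{proof}
The lower bound holds because $\Pl(Z\le a\,\E Z)\le a$ for all $a>0$. Now fix $\sigma$ and $r\in(-1,1)$. On the sphere $\{\sigma'\cdot\sigma=r\}$, the field $\tilde g$ has mixture $x\mapsto\zeta(r^2+(1-r^2)x)-\zeta(r^2)$, up to an additive constant of variance $O(1/N)$. Bound its free energy by \eqref{eq:CS}, with $\mu$ the point mass at $|r|/(1+|r|)$. Add the mean $\zeta(r)\le\zeta(|r|)$ and the entropy $\frac12\log(1-r^2)$. The contribution of overlap $r$ to $\frac1N\log Z$ is then at most
\[
\tfrac12\zeta(1)+\tfrac12\big(\zeta(|r|)+|r|+\log(1-|r|)\big).
\]
By Gaussian concentration this bound holds, up to any fixed error, outside an event of exponentially small probability. By Lemma \ref{lem:reg} 1) it suffices to use a finite grid of values of $r$, and small caps around $\pm\sigma$ are negligible. Both claims now follow from \eqref{eq:RS}.
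\end{proof}

Define
\begin{equation}\label{eq:rk}
r_0=1,\qquad r_{k+1}=\frac{\zeta'(r_k)}{1+\zeta'(r_k)} .
\end{equation}
The $r_k$ are positive. They decrease strictly to the largest root $r_\infty\in[0,1)$ of $\zeta'(r)=r/(1-r)$. Put
\[
\Sigma_\zeta=-\tfrac12\big(\zeta(r_\infty)+r_\infty+\log(1-r_\infty)\big).
\]
The iteration $y_k=y_k(\sigma)$ is given by $y_{-1}=0$, $y_0=\sigma$ and
\[
y_{k+1}=\Pi\Big((1-r_{k+1})\big(\nabla g(y_k)-(1-r_k)\zeta''(r_k)y_{k-1}\big)\Big).
\]
We write $X\simeq Y$ if, for every $\eps>0$, the event $|X-Y|>\eps$ has exponentially small probability.

\begin{lem}\label{lem:SE}
Under $\Pl$, for fixed $j,k\ge0$,
\begin{equation}\label{eq:SE}
\begin{aligned}
y_j\cdot y_k&\simeq r_{j\vee k},&\qquad \nabla g(y_k)&\simeq\frac{y_{k+1}}{1-r_{k+1}}+(1-r_k)\zeta''(r_k)y_{k-1},\\
g(y_k)&\simeq\zeta(r_k)+(1-r_k)\zeta'(r_k),& R(y_k)&\simeq\varrho(r_k)+(1-r_k)\varrho'(r_k).
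\end{aligned}
\end{equation}
If $\sigma'$ is a second, conditionally independent sample from $\Gb$, then $y_k(\sigma)\cdot y_k(\sigma')\to0$ in $\Pl$-probability.
\end{lem}

\begin{proof}
Fix $\sigma$ and let $z_j=\nabla\tilde g(y_j)-(1-r_j)\zeta''(r_j)y_{j-1}$. We prove by induction on $k$ that
\begin{equation}\label{eq:ind}
z_i\cdot z_j\simeq\zeta'(r_{i\vee j}),\qquad z_j\cdot\sigma\simeq0\qquad(0\le i,j<k).
\end{equation}
For $k=1$ this is clear, and so are the claims on $g(y_0)$ and $R(y_0)$. Assume \eqref{eq:ind}. Since $(1-r_{j+1})\zeta'(r_j)=r_{j+1}$, we find successively for $j<k$ that the projection $\Pi$ is inactive and
\begin{equation}\label{eq:y}
y_{j+1}\simeq(1-r_{j+1})z_j+r_{j+1}\sigma .
\end{equation}
Hence $y_i\cdot y_j\simeq r_{i\vee j}$ for $i,j\le k$.

Condition on $\mathsf y=(\nabla\tilde g(y_j))_{j<k}$. Each $y_j$ is a function of the earlier gradients, so this is ordinary Gaussian conditioning with $y_0,\dots,y_k$ treated as fixed. The matrix $\Gamma=(\zeta'(r_{i\vee j}))_{i,j<k}$ is positive definite. Let $w_i=\sum_j(\Gamma^{-1})_{ij}z_j$. By \eqref{eq:ind} and \eqref{eq:y},
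\[
w_i\cdot y_j\simeq(1-r_j)1_{\{i=j-1\}}\qquad(i<k,\ j\le k).
\]
Consider $\psi(y)=\sum_{i<k}\zeta'(y\cdot y_i)\,y\cdot w_i$. With the $w_i$ frozen, this is $N$ times the covariance of $\tilde g(y)$ with $\sum_iw_i\cdot\nabla\tilde g(y_i)$. For $j\le k$,
\begin{equation}\label{eq:psi}
\nabla\psi(y_j)\simeq\sum_{i<k}\zeta'(r_{i\vee j})w_i+(1-r_j)\zeta''(r_j)y_{j-1}.
\end{equation}
For $j<k$ the right side equals $\nabla\tilde g(y_j)$. In other words $\mathsf Cw\simeq\mathsf y$, where $\mathsf C$ is $N$ times the covariance matrix of $\mathsf y$.

The non-zero eigenvalues of $\mathsf C$ are bounded away from zero. Indeed, if $\zeta(x)=\sum_n\zeta_nx^n$, then
\[
v\cdot\mathsf Cv=\sum_{n\ge2}n^2\zeta_n\Big\|\sum_{i<k}\mathrm{Sym}\big(y_i^{\otimes(n-1)}\otimes v_i\big)\Big\|^2 .
\]
The matrix $(r_{i\vee j})$ is positive definite, so a linear map of bounded distortion makes the $y_i$ orthonormal. For orthonormal $y_i$, the non-zero eigenvalues of each term do not depend on $N$, and the terms with $n\ge3$ and $\zeta_n>0$ have no kernel. If there is no such term, only the term $n=2$ is present. This proves the assertion.

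Therefore the exact regression coefficients $\bar w$, which solve $\mathsf C\bar w=\mathsf y$, can be chosen with $\bar w\simeq w$. The conditional mean of $\tilde R(y_k)$ is then
\[
\sum_{i<k}\varrho'(y_k\cdot y_i)\,y_k\cdot\bar w_i\simeq(1-r_k)\varrho'(r_k),
\]
and its conditional variance is $O(1/N)$. This gives the claim on $R(y_k)$, and the special case $R=g$ gives the claim on $g(y_k)$.

By \eqref{eq:psi}, the conditional mean of $z_k$ is
\[
\simeq\zeta'(r_k)\sum_{i<k}w_i=\frac{\zeta'(r_k)}{\zeta'(r_{k-1})}\,z_{k-1},
\]
because the last row of $\Gamma$ is constant. The conditional covariance of $z_k$ has norm $O(1/N)$. On the orthogonal complement of $y_0,\dots,y_k$, the gradients at $y_i$ and $y_j$ have cross-covariance $\zeta'(y_i\cdot y_j)I/N$. On that space the conditional covariance is thus $vI/N$, with $v\simeq\zeta'(r_k)-\zeta'(r_k)^2/\zeta'(r_{k-1})$. Gaussian concentration now gives \eqref{eq:ind} for $k+1$. This proves \eqref{eq:SE}.

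For the last claim, first take fixed $\sigma,\sigma'$ with $\sigma\cdot\sigma'=o(1)$, and tilt $\PP$ by $e^{Ng(\sigma)+Ng(\sigma')}$. Run the above induction for both iterations together, marking the second by primes. Add the hypothesis that all inner products between $\{\sigma,z_j\}$ and $\{\sigma',z_j'\}$ are $\simeq0$. Since $\zeta'(0)=0$, the second planted term has gradient $\simeq0$ at each $y_j$. The same is true of the function $\psi'$ built from the second iteration, as also $y_j\cdot w_i'\simeq0$. For the same reason the new Gaussian parts of $z_k$ and $z_k'$ are asymptotically uncorrelated. So the induction closes, and $y_k\cdot y_k'\simeq0$ under the tilted law.

Under $\Pl$, the triple $(g,\sigma,\sigma')$ has density $e^{Ng(\sigma)+Ng(\sigma')}/(Z\,\E Z)$. With probability tending to one, $Z\ge e^{-\sqrt N}\E Z$, and by Lemma \ref{lem:FP} also $|\sigma\cdot\sigma'|\le\eta_N$ for some $\eta_N\to0$. On this event the density is at most $e^{o(N)}$ times the tilted density. The claim follows.
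\end{proof}

The next lemma implies that the iteration has many different endpoints.

\begin{lem}\label{lem:slab}
Suppose $r_\infty>0$. For each $\gamma>0$ there is a $\delta>0$ such that for all large enough $K$, with $\Pl$-probability tending to one,
\begin{equation}\label{eq:slab}
\Gb\big(\sigma':|\sigma'\cdot y_K(\sigma)-r_\infty|\le2\delta\big)\le e^{-N(\Sigma_\zeta-\gamma)} .
\end{equation}
\end{lem}

\begin{proof}
Write $r=r_\infty$, $\kappa=\zeta''(r)(1-r)^2\le1$ and $\lambda=(1+\kappa)/(1-r)$. For $y\ne0$ put $\bar y=\sqrt r\,y/|y|$ and
\[
Z_y=\int\exp N\big(g(\bar y+u)-g(\bar y)-\nabla g(\bar y)\cdot u\big)\,du,
\]
where $u$ is uniform on $\{u\perp y,\ |u|^2=1-r\}$. By \eqref{eq:deg}, under $\PP$ the variable $Z_y$ is independent of $(g(y),\nabla g(y))$, and its mean is $\bar Z=e^{N(\zeta(1)-\zeta(r)-r)/2}$. Call $y$ \emph{heavy} if $Z_y>e^{\gamma N/4}\bar Z$. Since $r$ is the largest root, Lemma \ref{lem:D} 1), applied to $\zeta$, shows that the mixture of the exponent in $Z_y$ satisfies \eqref{eq:RS}. So Lemma \ref{lem:FP} gives a $c_1=c_1(\gamma)>0$ with
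\begin{equation}\label{eq:heavy}
\E[Z_y;\,y\text{ heavy}]\le e^{-c_1N}\bar Z .
\end{equation}

On the event of Lemma \ref{lem:reg} 1), the function $\frac1N\log Z_y$ is Lipschitz in $y$ near the sphere $|y|^2=r$. On the same event, if $||y|^2-r|\le\alpha$ and $|\nabla g(y)-\lambda y|\le\alpha$, then
\begin{equation}\label{eq:slab2}
\int_{|\sigma'\cdot y-r|\le\alpha}e^{Ng(\sigma')}d\sigma'\le e^{C\alpha N}(1-r)^{N/2}e^{Ng(y)}Z_y .
\end{equation}
By \eqref{eq:SE}, as $N\to\infty$ and then $K\to\infty$,
\begin{equation}\label{eq:lim}
|y_K|^2\to r,\qquad\sigma\cdot y_K\to r,\qquad g(y_K)\to\zeta(r)+r,\qquad|\nabla g(y_K)-\lambda y_K|\to0 .
\end{equation}
Use \eqref{eq:slab2} with $y=y_K$ and $\alpha=2\delta$ small, and the lower bound on $Z$ from Lemma \ref{lem:FP}. This gives \eqref{eq:slab} whenever $Z_{y_K}\le e^{\gamma N/2}\bar Z$.

Now let $\alpha>0$ be small. Let $\mathcal B$ be the event that $Z_{y_K}>e^{\gamma N/2}\bar Z$, that \eqref{eq:lim} holds up to $\alpha^6$, and that parts 1) and 2) of Lemma \ref{lem:reg} hold, the latter with error $o(1)$. It remains to show that $\Pl(\mathcal B)\to0$. With $A=\nabla^2g(y_K)-\lambda I$, consider the ellipsoid
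\[
\mathcal E=\big\{y_K+w:|(A^2+\alpha^2I)^{1/2}w|\le(1-\alpha)\alpha^4\big\}.
\]
Here $|w|\le\alpha^3$. Hence on $\mathcal B$ every $y\in\mathcal E$ is heavy and satisfies
\[
||y|^2-r|\le\alpha,\qquad|\sigma\cdot y-r|\le\alpha,\qquad|\nabla g(y)-\lambda y|\le(1-\alpha)\alpha^4+C\alpha^6\le\alpha^4 .
\]
Let $v$ be the volume of a ball of radius $\alpha^4$. Since $\kappa\le1$, the semicircle law of variance $\zeta''(r)$ has logarithmic potential $L=\kappa/2-\log(1-r)$ at $\lambda$. So $\vol(\mathcal E)\ge ve^{-N(L+o_\alpha(1))}$ on $\mathcal B$. Fubini's theorem, \eqref{eq:slab2} and \eqref{eq:heavy} give
\begin{equation}\label{eq:first}
\Pl(\mathcal B)\,ve^{-N(L+o_\alpha(1))}\le\frac{(1-r)^{N/2}e^{-c_1N}\bar Z}{\E Z}\int_{||y|^2-r|\le\alpha}\E\big[e^{Ng(y)};\,|\nabla g(y)-\lambda y|\le\alpha^4\big]dy .
\end{equation}
Under the tilt $e^{Ng(y)}$, the vector $\nabla g(y)$ is Gaussian with mean $\zeta'(|y|^2)y$ and covariance $(\zeta'(|y|^2)I+\zeta''(|y|^2)yy^T)/N$. So the integral is at most
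\[
v\exp N\Big(\frac{\zeta(r)}2+\frac12\log\frac{er}{\zeta'(r)}-\frac{r(\lambda-\zeta'(r))^2}{2(\zeta'(r)+r\zeta''(r))}+o_\alpha(1)\Big).
\]
As $\zeta'(r)=r/(1-r)$, the last fraction equals $(1-r+\kappa)/2$. The right side of \eqref{eq:first} is therefore at most $ve^{-N(L+c_1-o_\alpha(1))}$. Taking $\alpha$ small finishes the proof.
\end{proof}

\begin{prop}\label{prop:event}
Let $K\ge1$ and $\eps,\eta>0$. With $\PP$-probability at least $e^{-N}$ all of the following hold:
\begin{enumerate}
\item $Z\ge e^{N(\zeta(1)/2-\eps)}$;
\item there is a set $\cG$ with $\Gb(\cG)\ge3/4$ on which \eqref{eq:SE} holds up to $\eps$, for all $j,k\le K+1$;
\item $\|\int y_ky_k^T\,d\Gb\|\le\eta$ for all $k\le K+1$.
\end{enumerate}
If $r_\infty>0$ and $\gamma,\delta,K$ are as in Lemma \ref{lem:slab}, we may also require \eqref{eq:slab} for all $\sigma\in\cG$.
\end{prop}

\begin{proof}
The squared Hilbert--Schmidt norm of the matrix in 3) is the $\Gb^{\otimes2}$-average of $(y_k(\sigma)\cdot y_k(\sigma'))^2$. By the three lemmas and Markov's inequality, all these properties hold with $\Pl$-probability tending to one, and so does $Z\le e^{N/2}\E Z$. Under $\Pl$ the fields have density $Z/\E Z$ with respect to $\PP$.
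\end{proof}

\section{Uniform description of the slices}\label{sec:slices}

Fix $0\le q<Q\le1$ such that $\zeta=\zeta_{q,Q}$ satisfies \eqref{eq:RS}. With $\ell,\theta$ from \eqref{eq:zeta} and $r_k$ from \eqref{eq:rk}, put
\[
t_k=q+\ell^2r_k,\qquad\chi_k=(1-q)(1-r_k).
\]
Note that $\chi_0=0$, so the term with $x_{-1}$ below is absent.

\begin{teor}\label{thm:slice}
Let $K\ge1$ and $\eps>0$. W.h.p., for every $m$ with $|m|^2=q$ there is a set $\cG_m\subset S_{N-1}$ of measure at least
\begin{equation}\label{eq:vol}
(1-q/Q)^{N/2}e^{-N(\zeta(1)/2+\eps)}
\end{equation}
with the following property. For each $\sigma\in\cG_m$ there are points $x_0=\sqrt Q\sigma,x_1,\dots,x_{K+1}$ of $B_N$ such that, with errors at most $\eps$,
\begin{align}
x_j\cdot x_k&\approx t_{j\vee k},\qquad x_k\cdot m\approx q&&(j,k\le K+1),\label{eq:a}\\
h(x_k)&\approx h(m)+\theta^{-1}\big(\zeta(r_k)+(1-r_k)\zeta'(r_k)\big)&&(k\le K),\label{eq:b}\\
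\nabla h(x_k)&\approx\nabla F(m)+\chi_{k+1}^{-1}x_{k+1}+\chi_k\nu''(t_k)x_{k-1}&&(k\le K).\label{eq:c}
\end{align}
Moreover, if $r_\infty>0$, then for each $\gamma>0$ there is a $\delta>0$ such that for $K$ large and $\eps$ small, the points $x_K$ obtained from $\cG_m$ contain a $\delta$-separated set of size at least $e^{N(\Sigma_\zeta-\gamma)}$.
\end{teor}

\begin{proof}
It suffices to obtain errors $C\eps$. By Lemma \ref{lem:reg} 1), the set built for one point $m$ also serves all points within distance $\eps$. An $\eps$-net has at most $(3/\eps)^N$ points. So it is enough to treat a fixed $m=\sqrt q\,e$, $|e|=1$, outside an event of probability $e^{-LN}$, for an arbitrarily large $L$.

\emph{Step 1: the model in the slice.} For $y\perp e$ with $|y|\le1$, and $u=\ell y$, let
\begin{align*}
g(y)&=\theta\big(h(m+u)-h(m)-\nabla h(m)\cdot u\big),\\
R(y)&=\partial_eh(m+u)-\partial_eh(m)-\nabla\partial_eh(m)\cdot u .
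\end{align*}
Then
\begin{equation}\label{eq:split}
\nabla h(m+u)=\nabla F(m)+\lambda(q)m+\frac{\nabla g(y)}{\theta\ell}+\big(R(y)+\nabla\partial_eh(m)\cdot u\big)e .
\end{equation}
By \eqref{eq:deg}, the pair $(g,R)$ is as in Section \ref{sec:iter}, with mixture $\zeta$ and
\[
\varrho(r)=\theta\sqrt q\,\big(\nu'(q+\ell^2r)-\nu'(q)-\nu''(q)\ell^2r\big).
\]
From $\theta\ell^2=1-q$ and \eqref{eq:rk} we get $\chi_{k+1}^{-1}=(1-q)^{-1}+\theta(\nu'(t_k)-\nu'(q))$. Consequently
\begin{equation}\label{eq:radial}
\varrho(r_k)+(1-r_k)\varrho'(r_k)=\sqrt q\,\big(\chi_{k+1}^{-1}+\chi_k\nu''(t_k)-\lambda(q)\big).
\end{equation}
Also, with $u_k=\ell y_k$,
\begin{equation}\label{eq:tang}
\frac1{\theta\ell}\Big(\frac{y_{k+1}}{1-r_{k+1}}+(1-r_k)\zeta''(r_k)y_{k-1}\Big)=\chi_{k+1}^{-1}u_{k+1}+\chi_k\nu''(t_k)u_{k-1}.
\end{equation}
Suppose now that some vectors $y_k$ satisfy \eqref{eq:SE} up to $O(\eps)$, and that $\nabla h(m)\cdot u_k$ and $\nabla\partial_eh(m)\cdot u_k$ are $O(\eps)$. By \eqref{eq:split}--\eqref{eq:tang}, the points $x_k=m+u_k$ then satisfy \eqref{eq:a}--\eqref{eq:c} up to $O(\eps)$.

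\emph{Step 2: isoperimetry.} The event of Proposition \ref{prop:event} has probability at least $e^{-N}$. Apply the Gaussian isoperimetric inequality \cite{Bor75} to the couplings in \eqref{eq:J}. With probability at least $1-e^{-LN}$ we can write $h=h^0+\psi$, where $h^0$ belongs to that event and
\[
\psi(x)=\beta\sum_p\sqrt{a_p}\,\langle\Delta_p,x^{\otimes p}\rangle,\qquad\sum_p\|\Delta_p\|^2\le C_L .
\]
The norms are Hilbert--Schmidt norms, and we may take the $\Delta_p$ symmetric. The constant $C_L$ does not depend on $\eta$. Let $\Delta_p[u]$ be the contraction of $\Delta_p$ with $u$ in one index. The non-negative quadratic form
\[
B(u)=\sum_p\|\Delta_p[u]\|^2+(\nabla h(m)\cdot u)^2+(\nabla\partial_eh(m)\cdot u)^2
\]
has trace at most $C_L+C$. By the Cauchy--Schwarz inequality, $|\partial_u\psi|+|\nabla\partial_u\psi|\le CB(u)^{1/2}$ on $B_N$. Hence replacing $h^0$ by $h$ changes $g(y)$, $\nabla g(y)$ and $R(y)$ by at most $CB(\ell y)^{1/2}$.

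Let $\Gb$, $\cG$ and $y_k$ be those of $h^0$. By Proposition \ref{prop:event} 3),
\[
\int\sum_{k\le K+1}B(\ell y_k)\,d\Gb\le(K+2)(C_L+C)\eta .
\]
Choose $\eta$ so that this is at most $\eps^2/4$. Then there is a set $\cG'\subset\cG$ with $\Gb(\cG')\ge1/2$ on which $B(\ell y_k)\le\eps^2$ for all $k\le K+1$. By Step 1, each point of $\cG'$ gives points $x_k$ that satisfy \eqref{eq:a}--\eqref{eq:c} for the true field $h$.

\emph{Step 3: size.} The slice Hamiltonian of $h^0$ is at most $\zeta(1)+\eps$ on $\cG'$. By Proposition \ref{prop:event} 1), the uniform measure of $\cG'$ is thus at least $\frac12e^{-N(\zeta(1)/2+2\eps)}$. The points $\sigma=x_0/\sqrt Q$ have latitude $\sigma\cdot e=\sqrt{q/Q}$. Let $\cG_m$ consist of these points with the latitude changed by at most $\eps$, and keep $x_1,\dots,x_{K+1}$ as they are. This adds errors $O(\eps)$ and gives \eqref{eq:vol}.

For the last claim, take $\delta$ from Lemma \ref{lem:slab}, and assume $r_K-r_\infty+\eps\le\delta$. If $y_0,y_0'\in\cG'$ have iterates with $|y_K-y_K'|\le\delta$, then $|y_0'\cdot y_K-r_\infty|\le2\delta$. By \eqref{eq:slab}, a maximal $\delta$-separated subset of $y_K(\cG')$ therefore has at least $\frac12e^{N(\Sigma_\zeta-\gamma)}$ points. The corresponding points $x_K$ are $\ell\delta$-separated.
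\end{proof}

We record three consequences. Let $\omega(Q)$ denote deterministic errors, depending on $q$, that tend to $0$ as $Q\to1$ and vanish for $Q=1$. By \eqref{eq:vol}, by \eqref{eq:b} with $k=0$, and since $\zeta_{q,1}(1)=2\On(q)$,
\begin{equation}\label{eq:weight}
\int_{\cG_m}e^{Nh(\sigma)}d\sigma\ge\exp N\big(F(m)-2\eps-\omega(Q)\big).
\end{equation}
For $Q=1$ we have $t_1/\chi_1=\nu'(1)-\phi(q)$. So \eqref{eq:a}--\eqref{eq:c} with $k=0$ show that for $\sigma\in\cG_m$,
\begin{equation}\label{eq:stat}
|h(\sigma)-h(m)-2\On(q)|+|\sigma\cdot\nabla h(\sigma)-\nu'(1)+\phi(q)|\le C\big(\eps+|\nabla F(m)|\big)+\omega(Q).
\end{equation}
Finally define $\Xi_0(\sigma)=\sqrt Q\sigma$ and
\[
\Xi_{k+1}=\Pi\Big(\chi_{k+1}\big(\nabla h(\Xi_k)-\chi_k\nu''(t_k)\Xi_{k-1}\big)\Big).
\]
These maps depend on $q$ and $Q$, but \emph{not on $m$}. By \eqref{eq:c} and induction, $|\Xi_k-x_k|\le C^k(\eps+|\nabla F(m)|)$, where $C$ depends only on $\nu''(1)$ and the bound on $\nabla^2h$. Together with \eqref{eq:a} this gives
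\begin{equation}\label{eq:recon}
|\Xi_K(\sigma)-m|\le\sqrt{r_K+3\eps}+C^K\big(\eps+|\nabla F(m)|\big)\qquad\text{for all }\sigma\in\cG_m .
\end{equation}

\section{Upper bound for the TAP sum}\label{sec:upper}

Define the discrepancy
\[
\dis(m)=|\phi(|m|^2)-\phi_*|+|h(m)+2\On(|m|^2)-e_*| .
\]
Let $c(\eta)$ be as in Lemma \ref{lem:gibbs}, and set $c(0)=0$.

\begin{prop}\label{prop:upper}
Let $\gamma>0$ and $\eta\ge0$.
\begin{enumerate}
\item W.h.p.\ $F(m)\le f+\gamma$ for all $m$ with $|m|^2\in D_\beta\cap[0,\bar q]$.
\item For all small enough $\eps$, w.h.p.\ $W_\eps(\cS_\eps\cap\{\dis\ge\eta\})\le f-c(\eta)+\gamma$.
\end{enumerate}
\end{prop}

\begin{proof}
We start with 2). By Lemma \ref{lem:cluster} 1) it suffices, at a cost $\gamma/4$, to treat $\delta$-separated sets for some $\delta=\delta(\gamma)$.

Fix $q\in D_\beta\cap[0,\bar q]$. Choose $Q<1$ such that $\omega(Q)$ is small compared with $\gamma$, and also with $\eta$ if $\eta>0$. By Lemma \ref{lem:D} 2), the mixture $\zeta_{q,Q}$ satisfies \eqref{eq:RS} and has $r_\infty=0$. Choose $K$ with $\sqrt{r_K}<\delta/8$, and apply Theorem \ref{thm:slice} with a sufficiently small error $\eps'$.

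Let $M$ be a $\delta/2$-separated subset of $\{|m|^2=q\}$ on which $|\nabla F|\le\eps'$ and $\dis\ge3\eta/4$. The right side of \eqref{eq:recon} is less than $\delta/4$, so the sets $\cG_m$, $m\in M$, are pairwise disjoint. If $\eta>0$, they are contained in $T_\eta$ by \eqref{eq:stat}. Summing \eqref{eq:weight} over $M$ gives $W(M)\le f-c(\eta)+\gamma/4$.

By moving points radially, we obtain this bound, with a further cost $\gamma/4$, for all $\delta$-separated subsets of $\cS_\eps\cap\{\dis\ge\eta\}$ whose squared radii lie in a small neighbourhood of $q$, provided $\eps$ is small. Finitely many such neighbourhoods cover the compact set $D_\beta\cap[0,\bar q]$. This proves 2).

Part 1) follows in the same way from \eqref{eq:weight} for a single point, which needs no bound on $\nabla F(m)$.
\end{proof}

Near a non-marginal $q_*$, the tolerance on the gradient can be chosen independently of $\gamma$. We need this uniformly for small perturbations of the mixture. Fix $p\ge2$ with $a_p>0$. Let $F_\tau$ and $f_\tau$ be the analogues of $F$ and $f$ for the mixture $\nu_\tau(x)=\nu(x)-\tau^2x^p$.

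\begin{lem}\label{lem:upperNM}
Assume \eqref{eq:NM}. For each $\delta>0$ there is an $\eps_1>0$ such that the following holds for all $0\le\tau\le\eps_1$ and all $\gamma>0$. W.h.p., every $\delta$-separated set $M$ on which $||m|^2-q_*|\le\eps_1$ and $|\nabla F_\tau|\le\eps_1$ satisfies $\sum_{m\in M}e^{NF_\tau(m)}\le e^{N(f_\tau+\gamma)}$.
\end{lem}

\begin{proof}
By Lemma \ref{lem:D} 1) and 3), for $(q,\tau)$ near $(q_*,0)$ we may take $Q=1$, and then $r_\infty=0$. Each $r_K$ is continuous in $(q,\tau)$, so a single $K$ gives $\sqrt{r_K}<\delta/8$ on a whole neighbourhood. Choose $\eps_1$ so small that this neighbourhood contains all relevant $(q,\tau)$, and so that $2C^K\eps_1<\delta/16$ in \eqref{eq:recon}.

Given $\tau$ and $\gamma$, move the points of $M$ radially to a fine finite grid of radii. On each of these spheres apply Theorem \ref{thm:slice} with a small error. The sets $\cG_m$ belonging to one sphere are disjoint, and \eqref{eq:weight} gives the claim.
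\end{proof}

Exact solutions need not be separated, so they require one more argument.

\begin{prop}\label{prop:exact}
For $\gamma>0$ and $\eta\ge0$, w.h.p.\ $W(\cS\cap\{\dis\ge2\eta\})\le f-c(\eta)+\gamma$.
\end{prop}

\begin{proof}
Let $a>0$ be small.

\emph{Step 1: solutions with $|m|\le a$.} If $\nu'(0)>0$ there are none w.h.p., since $|\nabla F(0)|^2\to\nu'(0)$. If $0\notin D_\beta$, none of them belongs to $\cS$. In the remaining case $0\in\cS$ and $\nu''(0)\le1$. On this ball $F$ and $\dis$ are within $Ca$ of their values at $0$. By Proposition \ref{prop:upper} 2), applied to $\{0\}$, it therefore suffices to show that there are at most $e^{o_a(1)N}$ solutions in the ball.

If $\nu''(0)<1$, the top eigenvalue of $\nabla^2F(0)$ tends to $-(1-\nu''(0)^{1/2})^2<0$. So $F$ is strictly concave on the ball, and $0$ is the only solution.

Let $\nu''(0)=1$. At a non-zero solution, $|\nabla^2F(m)m|\le C|m|^2$, because $\nabla F$ vanishes at both $0$ and $m$. The standard semicircle law has logarithmic potential $1/2$ at $2$. So Lemma \ref{lem:reg} 2) gives
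\[
|\det\nabla^2F(m)|\le C|m|a^{-1}\det\big(\nabla^2F(m)^2+a^2I\big)^{1/2}\le|m|\,e^{N(1/2+o_a(1))} .
\]
With $q=|m|^2$, the density of $\nabla F(m)$ at $0$ is at most
\[
\Big(\frac N{2\pi\nu'(q)}\Big)^{N/2}\exp\Big(-\frac{Nq\lambda(q)^2}{2(\nu'(q)+q\nu''(q))}\Big)\le\Big(\frac N{2\pi|m|^2}\Big)^{N/2}e^{-N(1-o_a(1))}.
\]
The unit sphere has area $(2\pi e/N)^{N/2}e^{o(N)}$. Integrating in polar coordinates, we get the required bound from \eqref{eq:KR} and Markov's inequality.

\emph{Step 2: solutions with $|m|\ge a$.} Constants may now depend on $a$. Let $\eps$ be small and $\tau=\eps^3$. Write $h=h'+\tau h''$, where $h'$ and $h''$ are independent fields with mixtures $(1-\tau^2)\nu$ and $\nu$. Let $F'=F-\tau h''$, and let $\dis'$ be $\dis$ with $h'$ in place of $h$. Choose, as a measurable function of $h'$, a maximal $\eps$-separated subset $M$ of
\[
\big\{m:|m|^2\in D_\beta\cap[a^2,\bar q],\ |\nabla F'(m)|\le\eps^2/2,\ \dis'(m)\ge3\eta/2\big\}.
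\]
W.h.p.\ $M\subset\cS_\eps\cap\{\dis\ge\eta\}$, and every solution still to be counted lies within $\eps$ of $M$. We condition on $h'$. We may assume that $F'$ has bounded derivatives and satisfies \eqref{eq:small} with $s=\sqrt\eps$.

Fix $m_0\in M$. Let $\alpha_i$ be the eigenvalues of $A=\nabla^2F'(m_0)$, and let $V$ be spanned by the eigenvectors with $|\alpha_i|\le\sqrt\eps$. Then $n=\dim V\le C\sqrt\eps N$. On $B(m_0,\eps)$, both $\nabla^2F'$ and, on the event of Lemma \ref{lem:reg} 1) for $h''$, also $\nabla^2F$ are within $C\eps$ of $A$. So we only need to count the solutions in this ball with
\[
|\det\nabla^2F|\le b:=\prod_{|\alpha_i|>\sqrt\eps}(|\alpha_i|+C\eps).
\]
Call their number $\mathcal N(m_0)$.

On the ball, the covariance of $\tau\nabla h''(m)$ is at least $c\tau^2I/N$, and it lies between $1-C\eps$ and $1+C\eps$ times its value at $m_0$. Hence the conditional density of $\nabla F(m)$ at $0$ is at most
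\[
e^{C\eps N}(CN/\tau^2)^{n/2}\,\mathsf p\big(P_{V^\perp}\nabla F'(m)\big),
\]
where $\mathsf p$ is a Gaussian probability density on $V^\perp$ that does not depend on $m$. On each section of the ball parallel to $V^\perp$, the map $m\mapsto P_{V^\perp}\nabla F'(m)$ is injective, with Jacobian at least $\prod_{|\alpha_i|>\sqrt\eps}(|\alpha_i|-C\eps)$. We integrate first over these sections, and then over a ball in $V$, whose volume is at most $(C/n)^{n/2}$. By \eqref{eq:KR},
\[
\E[\mathcal N(m_0)\mid h']\le e^{C\sqrt\eps N}\Big(\frac{CN}{n\tau^2}\Big)^{n/2}\le e^{C\sqrt\eps\log(1/\eps)N}.
\]
By Markov's inequality, w.h.p.
\[
\sum_{m_0\in M}\mathcal N(m_0)e^{NF'(m_0)}\le e^{o_\eps(1)N}\sum_{m_0\in M}e^{NF'(m_0)} .
\]
Since $|F-F'(m_0)|\le C\eps$ on $B(m_0,\eps)$, Proposition \ref{prop:upper} 2) completes the proof.
\end{proof}

\section{Lower bound for the TAP sum}\label{sec:lower}

\subsection{Approximate solutions}

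\begin{prop}\label{prop:lower}
We have $\phi_*=\phi(q_P)$ and $U_*+\Sigma_*=f$. For each $\gamma>0$ there is a $\delta>0$ such that for every $\eps>0$, w.h.p.\ there is a $\delta$-separated set $M$ with $|M|\ge e^{N(\Sigma_*-\gamma)}$ on which
\[
|m|^2=q_*,\qquad|\nabla F(m)|\le\eps,\qquad|F(m)-U_*|\le\eps .
\]
\end{prop}

\begin{proof}
Take $q=\hat q$, $Q=1$ and $\zeta=\zeta_{\hat q,1}$. By Lemma \ref{lem:D} 1), with $t=\hat q+(1-\hat q)r$,
\[
\zeta(r)+r+\log(1-r)=\Psi(t)-\Psi(\hat q).
\]
So \eqref{eq:RS} holds. By \eqref{eq:hatq}, also $t_k\downarrow q_*$ and $\Sigma_\zeta=\Sigma_*$.

Apply Theorem \ref{thm:slice} at the point $\hat m$ of Lemma \ref{lem:parent}. By \eqref{eq:weight}, the set $\cG_{\hat m}$ carries free energy arbitrarily close to $f$. It therefore cannot be contained in any fixed $T_\eta$. By \eqref{eq:stat}, this forces $\phi(\hat q)=\phi_*$ and $h(\hat m)\to e_*-2\On(\hat q)$. By definition $\beta V_*=e_*-2\On(q_*)$. Hence
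\begin{equation}\label{eq:fU}
f=e_*-\On(\hat q)+\tfrac12\log(1-\hat q),\qquad U_*=e_*-\On(q_*)+\tfrac12\log(1-q_*).
\end{equation}
Thus $f-U_*=-\frac12\int_{\hat q}^{q_*}(1-t)\phi'(t)\,dt$. This equals $\Sigma_*$, by integration by parts and \eqref{eq:hatq}.

If $\Sigma_*=0$, take $M=\{\hat m\}$. Otherwise $r_\infty>0$, and we take the separated points $x_K$ of Theorem \ref{thm:slice}. Let $K$ be large and the error small. By \eqref{eq:a}, the points $x_{K\pm1}$ are close to $x_K$, and $|x_K|^2$ is close to $q_*$. Since $\chi_K\to1-q_*$, \eqref{eq:c} shows that $\nabla F(x_K)$ is small. Finally
\[
\zeta(r_\infty)+(1-r_\infty)\zeta'(r_\infty)=2\On(\hat q)-2\On(q_*),
\]
so by \eqref{eq:b} the value $h(x_K)$ is close to $\beta V_*$. Rescale the points to squared radius exactly $q_*$, and halve $\delta$.
\end{proof}

\subsection{Exact local maxima}
An approximate solution need not be close to a local maximum, because $F$ may be almost flat in a few directions. To deal with this we hold back a small part of the disorder, and show that it turns enough approximate solutions into exact ones. We first need a geometric lemma, in the spirit of the pinning arguments used for Gibbs measures.

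\begin{lem}\label{lem:pin}
Let $\alpha^{-2}$ be a positive integer, and let $M\subset B_N$ be a finite set with $|M|\ge e^{\gamma N}$. There are $z\in B_N$ and $\mathcal C\subset M$ with $|\mathcal C|\ge e^{\gamma\alpha^2N}$ such that for every unit vector $v$,
\[
|\{m\in\mathcal C:|v\cdot(m-z)|\ge\alpha\}|\le2e^{-\gamma\alpha^2N}|\mathcal C| .
\]
\end{lem}

\begin{proof}
Let $n_j$ be the largest number of points of $M$ in a closed ball of squared radius $j\alpha^2$. Then $n_0=1$ and $n_{\alpha^{-2}}=|M|$. So $n_j\ge e^{\gamma\alpha^2N}n_{j-1}$ for some $j\geq1$. Let $\mathcal C$ consist of the points in an optimal ball for this $j$. We may take its center $z$ in $B_N$. If $m\in\mathcal C$ and $v\cdot(m-z)\ge\alpha$, then $|m-z-\alpha v|^2\le(j-1)\alpha^2$. There are at most $n_{j-1}$ such points, and the same holds for $-v$.
\end{proof}

\begin{prop}\label{prop:lowerexact}
Assume \eqref{eq:NM}. For each $\gamma>0$, w.h.p.\ $W(\cR)\ge f-2\gamma$.
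\end{prop}

\begin{proof}
By Lemma \ref{lem:D} 3), the set $D_\beta$ contains a neighbourhood of $q_*$ in $[0,1)$ on which $\phi$ is strictly decreasing.

Suppose first that $\Sigma_*=0$, so that $\hat q=q_*$. Let $m$ maximize $F$ over a thin closed shell $||m|^2-q_*|\le a$. Then $F(m)\ge F(\hat m)=f-o(1)$. By Proposition \ref{prop:upper} 1), $F\le f+o(1)$ on a larger shell. As the Hessian is bounded, $|\nabla F(m)|=o(1)$. Proposition \ref{prop:upper} 2) now gives $\dis(m)=o(1)$, and so $|m|^2\to q_*$. Thus $m$ is an interior maximizer, and $m\in\cR$.

Now let $\Sigma_*>0$. We may assume $\gamma<\Sigma_*$. By \eqref{eq:stars}, $q_*>0$ and $\phi$ is not concave, so $a_p>0$ for some $p\ge3$. Write $h=h'+\tau h''$, where $h'$ has mixture $\nu_\tau$ and
\[
h''(x)=N^{-1/2}\langle J,x^{\otimes p}\rangle
\]
is an independent pure $p$-spin field. Let $F_\tau$ be built from $h'$. Then $F=F_\tau+\tau h''+O(\tau^2)$ in $C^3(\{|m|^2\le\bar q\})$.

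Quantities belonging to $\nu_\tau$ carry a superscript $\tau$. By Proposition \ref{prop:lower}, $q_*^\tau$ is the largest root of $\phi^\tau=\phi_*^\tau$. For $\tau=0$ this root is simple. So Lemma \ref{lem:gibbs} shows that $(q_*^\tau,U_*^\tau,\Sigma_*^\tau)\to(q_*,U_*,\Sigma_*)$ as $\tau\to0$.

Take $c_0,\delta_0,d$ from Lemma \ref{lem:cluster} 2), and $\eps_1$ from Lemma \ref{lem:upperNM} with $\delta=\delta_0/2$. Fix $\rho\le\delta_0/12$, small compared with $\eps_1$, $c_0$, $q_*$ and the above neighbourhood. The parameter $\tau$ is chosen last, and all other parameters are independent of it. The sets in Steps 1 and 2 are measurable functions of $h'$, and the statements made about them hold w.h.p.

\emph{Step 1: approximate local maxima of $F_\tau$.} Apply Proposition \ref{prop:lower} to $\nu_\tau$, and thin out the resulting set with Lemma \ref{lem:cluster} 2). We get a $\delta_0$-separated set $M$ with $|M|\ge e^{N(\Sigma_*^\tau-2\tau^2)}$, on which
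\[
|m|^2=q_*^\tau,\qquad|\nabla F_\tau(m)|\le\tau^2,\qquad|F_\tau(m)-U_*^\tau|\le\tau^2 .
\]
Discard $m$ if $B(m,2\rho)$ contains a point with $F_\tau\ge U_*^\tau+4\tau^2$. Choosing one such point for each discarded $m$ gives a $\delta_0/2$-separated set to which Lemma \ref{lem:upperNM} applies. With error $\tau^2$ in that lemma, we see that at most $e^{N(\Sigma_*^\tau-3\tau^2)}$ points are discarded. The remaining points satisfy
\begin{equation}\label{eq:nearmax}
\sup_{B(m,2\rho)}F_\tau\le F_\tau(m)+5\tau^2 .
\end{equation}

\emph{Step 2: the flat directions.} Let
\[
Y_m=\{x:|x-m|=\rho,\ F_\tau(x)\ge F_\tau(m)-\sqrt\tau\}.
\]
By \eqref{eq:nearmax} and the Hessian bound, $|\nabla F_\tau|\le C\tau^{1/4}$ on $Y_m$. Discard $m$ if some $x\in Y_m$ has $||x|^2-q_*|\ge\rho^2$. Such a point has $|x|^2\in D_\beta$, $\dis(x)\ge\eta$ for some $\eta=\eta(\rho)>0$, $|\nabla F(x)|=o_\tau(1)$ and $F(x)\ge U_*-o_\tau(1)$. By Proposition \ref{prop:upper} 2), at most $e^{N(\Sigma_*-c(\eta)/2)}$ points are discarded when $\tau$ is small. We still have $|M|\ge e^{N(\Sigma_*-o_\tau(1))}$.

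For the remaining $m$ and for $x\in Y_m$, we have $|m\cdot(x-m)|\le C\rho^2$. By Taylor's formula, also $|\nabla^2F_\tau(m)(x-m)|\le C\rho^2$. Let $V_m$ be spanned by $m$ and the eigenvectors of $\nabla^2F_\tau(m)$ with eigenvalue above $-c_0$. Let $P_m$ be the orthogonal projection onto $V_m\cap m^\perp$. It has rank at most $d$, and
\begin{equation}\label{eq:P}
P_mm=0,\qquad|P_mx|\ge\rho-C\rho^2\ge\rho/2\quad\text{for }x\in Y_m .
\end{equation}
By Lemma \ref{lem:cluster} 2), $Y_m$ has a $C\tau^{1/8}$-net $Y_m'\subset Y_m$ whose size is bounded independently of $N$ and $m$. Define
\[
\Lambda_m=\min\Big\{1,\ \min_{x\in Y_m'}\big(h''(m)-h''(x)\big)\Big\}.
\]
Suppose that $\Lambda_m\ge t$, where $t>0$ does not depend on $\tau$. For $x\in Y_m$, \eqref{eq:nearmax} gives
\[
F(x)-F(m)\le C\tau^2+\tau(C\tau^{1/8}-t).
\]
At all other points with $|x-m|=\rho$, we have $F(x)-F(m)\le C\tau-\sqrt\tau$. Both bounds are negative for small $\tau$. Hence
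\begin{equation}\label{eq:success}
\Lambda_m\ge t\quad\Longrightarrow\quad B(m,\rho)\text{ contains a point of }\cR\text{ with }F\ge U_*-o_\tau(1).
\end{equation}

\emph{Step 3: many points have $\Lambda_m\ge t$.} Condition on $h'$. Split $M$ into disjoint blocks of size $\lceil e^{\gamma N}\rceil$, dropping the remainder. In one block take $z$ and $\mathcal C$ from Lemma \ref{lem:pin}, with a small $\alpha\le\delta_0^2/12$. Remove from $\mathcal C$ the points with $|z\cdot(m-z)|\ge\alpha$, and the point, if any, with $|m-z|<\delta_0/2$. This removes a vanishing fraction of $\mathcal C$.

Put $u_m=(m-z)/|m-z|$ and $\alpha'=2\alpha/\delta_0$. Then $u_m\cdot m\ge\delta_0/2-\alpha'\ge\delta_0/3$, so $u_m\cdot x\ge\delta_0/4$ on $Y_m$. Moreover $|u_m\cdot u_{m'}|\le\alpha'$ for all but a fraction $3e^{-\gamma\alpha^2N}$ of the pairs in $\mathcal C$. Consider the tensors
\[
T_m=-u_m^{\otimes(p-2)}\otimes P_m .
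\]
Let $b=(\delta_0/4)^{p-2}\rho^2/4$. By \eqref{eq:P}, and since $p\ge3$,
\[
\langle T_m,m^{\otimes p}\rangle=0,\qquad\langle T_m,x^{\otimes p}\rangle\le-b\ \text{ on }Y_m,\qquad|\langle T_m,T_{m'}\rangle|\le d\,|u_m\cdot u_{m'}| .
\]
Fix $\alpha$ such that $\sqrt{8d\alpha'}\le b/8$, and then $s\in(0,1)$ such that $s^2d<\gamma\alpha^2$. Let
\[
L_m=\exp\Big(s\sqrt N\langle J,T_m\rangle-\tfrac12s^2N\|T_m\|^2\Big),\qquad X=\frac1{|\mathcal C|}\sum_{m\in\mathcal C}L_m1_{\{\Lambda_m\ge sb/2\}} .
\]
Tilting by $L_m$ shifts $h''(x)$ by $s\langle T_m,x^{\otimes p}\rangle$. Since $Y_m'$ has bounded size, $\E X\to1$. On the other hand,
\[
\E X^2\le\frac1{|\mathcal C|^2}\sum_{m,m'}e^{s^2N\langle T_m,T_{m'}\rangle}\le e^{s^2d\alpha'N}+3e^{(s^2d-\gamma\alpha^2)N}\le2e^{s^2d\alpha'N}.
\]
Thus $\Lambda=\max_{m\in\mathcal C}\Lambda_m$ satisfies $\PP(\Lambda\ge sb/2)\ge\frac18e^{-s^2d\alpha'N}$. The variable $\Lambda$ is a $2N^{-1/2}$-Lipschitz function of $J$. By Gaussian concentration,
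\[
\E\Lambda\ge sb/2-s\sqrt{8d\alpha'}-o(1)\ge3sb/8-o(1).
\]
By concentration again, $\Lambda\ge t:=sb/4$ with probability $1-o(1)$, uniformly over the blocks. This $t$ does not depend on $\tau$.

By Markov's inequality, w.h.p.\ at least half of the blocks contain a point with $\Lambda_m\ge t$. The balls $B(m,\rho)$ are disjoint, so \eqref{eq:success} gives
\[
W(\cR)\ge U_*+\Sigma_*-\gamma-o_\tau(1)=f-\gamma-o_\tau(1).
\]
Taking $\tau$ small finishes the proof.
\end{proof}

\section{Solution of the variational principle}\label{sec:sol}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Part 1) is Proposition \ref{prop:exact} with $\eta=0$. In 2), the upper bound is Proposition \ref{prop:upper} 2) with $\eta=0$. The lower bound follows from Proposition \ref{prop:lower}, because $q_*\in D_\beta$ and a $\delta$-separated set is $\eps$-separated for $\eps\le\delta$. Part 3) follows from 1) and Proposition \ref{prop:lowerexact}.
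\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:max}]
The first sentence follows from \eqref{eq:hatq} and Proposition \ref{prop:lower}. Non-marginal models satisfy the uniqueness assumption by Lemma \ref{lem:D} 3).

Recall that $\phi_*=\phi(q_P)$ and $\beta V_*=e_*-2\On(q_*)$. By uniqueness and compactness, $\dis$ is bounded below by a positive constant on $A_\eta\cap\{|m|^2\in D_\beta\cap[0,\bar q]\}$. So \eqref{eq:loc} follows from Propositions \ref{prop:upper} and \ref{prop:exact}.

In the non-marginal case, \eqref{eq:loc} and Theorem \ref{thm:main} 3) give $W(\cR\setminus A_\eta)\to U_*+\Sigma_*$. Outside $A_\eta$ we have $|F-U_*|\le C\eta$, and \eqref{eq:count} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:phase}]
By Theorem \ref{thm:parisi} 1), $\mu_P$ is the point mass at $0$ if and only if $\nu(t)+t+\log(1-t)\le0$ on $(0,1)$, that is, if and only if $\beta\le\beta_s$. In that case $f=\nu(1)/2$. Otherwise this point mass is not a minimizer, so $f<\nu(1)/2$ and $q_P>0$. This proves 3).

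Let $\beta<\beta_s$, so that $\phi(q_P)=\phi(0)=0$. Write $\phi(q)=\frac q{1-q}(\beta^2\vartheta(q)-1)$, where $\vartheta(q)=\xi'(q)(1-q)/q$. The function $\vartheta$ is analytic near $[0,1]$ and not constant, and its maximum on $[0,1]$ is $\beta_d^{-2}$.

If $\beta<\beta_d$, then $\phi<0$ on $(0,1)$ and $\phi'(0)<0$. This gives 1). If $\beta>\beta_d$, then $\phi$ takes positive values. Hence $0\notin D_\beta$, and the largest zero $q_*$ of $\phi$ is positive. The formula for $\Sigma_*$ is \eqref{eq:stars}, and it is positive because $\beta<\beta_s$. Finally, $\phi'(q_*)=0$ is only possible when $\beta^{-2}$ is one of the finitely many critical values of $\vartheta$ on $[0,1]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:new}]
Here $\nu(x)=4x^3+4x^p$. Since $\nu(1/2)+1/2-\log2>0$, we have $\beta>\beta_s$. By Jensen's inequality $f\ge0$. Also $e_*\le\nu(1)=8$ and $\On\ge0$. So \eqref{eq:fU} gives $q_P\le\hat q\le1-e^{-16}$, and $\phi(q_P)$ is bounded uniformly in $p$.

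As $p\to\infty$, we have $p^{-1}\phi(1-s/p)\to4e^{-s}-1/s$, locally uniformly in $s>0$. For $s\le1/5$ and large $p$, the left side is at most $-1/2$. Hence $p(1-q_*)$ tends to the smaller root $s_*$ of $4se^{-s}=1$, and $s_*<1$ because $4>e$. It follows that
\[
\nu''(q_*)(1-q_*)^2\to4s_*^2e^{-s_*}=s_*<1,
\]
so the model is non-marginal for large $p$. By \eqref{eq:fU}, $\Sigma_*=f-U_*\ge-8-\frac12\log(1-q_*)$, which tends to infinity.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:counter}]
Let $b=\sqrt2\beta>1$. Then $\phi'(0)=b^2-1>0$, so $0\notin D_\beta$. We have $\nabla h(m)=Am$, where $A$ is a GOE matrix with spectral edge $2b$. A non-zero TAP solution is an eigenvector of $A$ with eigenvalue $\lambda(|m|^2)\ge2b$. By the Tracy--Widom theorem \cite{TW96}, the probability that all eigenvalues of $A$ are smaller than $2b$ has a positive limit. On that event $\cS=\emptyset$.
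\end{proof}

\end{document}
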